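# Efficient points in a sum of sets: the dimension at which solvability becomes undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite set $B\subseteq\mathbb Z^q$, we ask whether some set $A$, finite or infinite, has the same nonempty efficient set as $A+B$ under the product order. When $A$ ranges over the subsets of $\mathbb R^q$, the question is decidable if and only if $q\le 2$. When $A$ ranges over the subsets of $\mathbb Z^q$, it is decidable if and only if $q\le 3$. Undecidability persists when $B$ has a bounded number of points, all incomparable with the origin. In $\mathbb R^3$, moreover, even when a solution with finitely many efficient points exists, no computable function of $B$ bounds how many are needed.

## 1 Introduction

Let $G$ be $\mathbb R^q$ or $\mathbb Z^q$, with alternatives compared coordinate by coordinate, and let $\mathscr E(A)$ denote the set of efficient points of $A\subseteq G$. Our subject is the equality

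$$\mathscr E(A+B)=\mathscr E(A). \tag{E}$$

Yu (1985) and Ehrgott (2005) record that (E) holds when $B$ is the nonpositive orthant. Mifrani (2024) studies it in arbitrary groups. His Theorems 7–10 show, under hypotheses on the preference relation, that points of $B$ incomparable with the origin cause (E) to fail when $A$ and $B$ are finite. He gives counterexamples with infinite $A$, and asks whether the theorems have counterparts for infinite sets.

A complete counterpart would identify the finite sets $B$ for which (E) fails whatever $A$ may be. Sets $A$ without efficient points must be left aside, since they always satisfy (E) (Mifrani, 2024, Theorem 1). We therefore call $A\subseteq G$ a *solution over $G$* if (E) holds and $\mathscr E(A)\ne\emptyset$, and we call $B$ *solvable over $G$* if it has a solution.

We determine the dimensions in which such a counterpart can be effective. For finite sets $B$ of integer vectors, there is an algorithm for solvability up to $\mathbb R^2$ and $\mathbb Z^3$, and there is none from $\mathbb R^3$ and $\mathbb Z^4$ onward. In the latter dimensions, every computable condition on $B$ that rules out solutions misses infinitely many unsolvable sets.

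Earlier algorithmic work on efficiency in sum sets takes both summands to be finite and given. Klamroth et al. (2024) develop methods for computing $\mathscr E(A+B)$, while Funke et al. (2025) and Gokaj and Künnemann (2025) prove conditional quadratic lower bounds for that task. Closer in spirit is the problem of tiling by translates, another equation between an unknown set and a finite summand. Greenfeld and Tao (2023) proved it undecidable for periodic target sets when the dimension is part of the input, and Demaine and Langerman (2026) prove it undecidable in $\mathbb Z^3$. That equation prescribes a sum set, together with uniqueness of representation. Equality (E) prescribes neither, and we know of no earlier published result on the decidability of its solvability.

Our negative results draw on the plane-filling tiles of Kari (1994), which we superpose on a second tile set as he and Adleman et al. (2002) do. The step from a periodicity theorem to an algorithm follows Wang (1961). What is new here is the encoding of tiled paths in (E), and the periodicity theorem that shows its dimension to be the least possible.

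Section 2 fixes notation. Section 3 contains the results and all proofs but one. Section 4 discusses their scope. The remaining proof, that of the periodicity theorem, occupies the appendix.

## 2 Notation and assumptions

We write $x\geqq y$ if $x_i\ge y_i$ for all $i$. If in addition $x\neq y$, we write $x\succ y$ and say that $x$ *dominates* $y$. A point of $A$ is *efficient* if no point of $A$ dominates it, and $A$ is *stable* if $\mathscr E(A)=A$. The unit vectors are $\delta^1,\dots,\delta^q$, their sum is $\mathbf 1$, and $\mathbb N=\{0,1,\dots\}$. Distances are taken in the maximum norm.

Throughout, $B$ is a finite nonempty subset of $\mathbb Z^q$. We put $B_0=B\cup\{0\}$ and let $L\ge1$ be an integer bounding the norms of the points of $B$. No regularity is assumed of $A$. Translates of solutions are solutions, so we may always suppose that $0\in\mathscr E(A)$.

We call $B$ *supported* if $\max_{b\in B}\lambda\cdot b=0$ for some vector $\lambda$ with positive coordinates. This can be tested by linear programming.

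Given $E\subseteq\mathbb Z^q$, a point $u$ is *free* if there are no $b\in B_0$ and $e\in E$ with $u+b\geqq e$. A *ray from $u$* is a set $u+\mathbb N\delta^i$, and it is free if all its points are. We shall consider the following properties of $E$.

- **(C1)** $E\subseteq E+B$.
- **(C2)** There are no $e,e'\in E$ and $b\in B_0$ with $e+b\succ e'$.
- **(C3)** For all $e\in E$ and $b\in B$, either $e+b\leqq g$ for some $g\in E$, or there is a free ray from $e+b-b'$ for some $b'\in B$.
- **(C3′)** For all $e\in E$ and $b\in B$, either $e+b\in E$, or $e+b-b'$ is free for some $b'\in B$.

Property (C2) implies that $E$ is stable. A nonempty set satisfying (C1), (C2) and (C3) is a *front*.

## 3 Solvability of equality (E)

Table 1 summarizes the decision problem.

| Range of $A$ | $q\le 2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|
| Subsets of $\mathbb Z^q$ | Decidable | Decidable | Undecidable |
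| Subsets of $\mathbb R^q$ | Decidable | Undecidable | Undecidable |

*Table 1. Solvability of a finite set $B\subseteq\mathbb Z^q$.*

We state the four main theorems at once and then assemble the material for their proofs.

**Theorem 1.** *Let $q\le3$ and let $B$ be solvable over $\mathbb Z^q$. Then either $B$ is supported, or it has a solution $A\subseteq\mathbb Z^q$ with $\mathscr E(A)=E_0+\mathbb Zv$ for some finite set $E_0$ and some $v\in\mathbb Z^q$, possibly zero.*

**Theorem 2.** *Solvability is decidable over $\mathbb Z^q$ for $q\le3$, and over $\mathbb R^q$ for $q\le2$.*

**Theorem 3.** *There is an integer $m$ with the following property. Over $\mathbb R^q$ for each $q\ge3$, and over $\mathbb Z^q$ for each $q\ge4$, solvability is undecidable, indeed $\Pi^0_1$-complete, for stable sets $B$ of at most $m$ points, all incomparable with $0$.*

**Theorem 4.** *Let $\varphi:\mathbb N\to\mathbb N$ be computable. There exist an integer $L$ and a stable set $B\subseteq\{-L,\dots,L\}^3$, all of whose points are incomparable with $0$, such that*

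*(a) $B$ has a bounded solution over $\mathbb R^3$ with finitely many efficient points;*

*(b) every solution over $\mathbb R^3$ has more than $\varphi(L)$ efficient points.*

The first task is to restate (E) in terms of the efficient set alone.

**Lemma 1.** *(a) The efficient sets of the solutions over $\mathbb Z^q$ are exactly the fronts.*

*(b) If $A$ is a solution over $\mathbb R^q$, then $\mathscr E(A)\cap\mathbb Z^q$ satisfies (C1), (C2) and (C3′). Conversely, every nonempty $E\subseteq\mathbb Z^q$ with these properties is the efficient set of a solution over $\mathbb R^q$, which can be taken bounded if $E$ is finite.*

*Proof.* Let $A$ be a solution over either group, and put $E=\mathscr E(A)\cap\mathbb Z^q$. Each $e\in E$ is efficient in $A+B$, so $e=a+b$ with $a\in\mathscr E(A)$ and $b\in B$. This gives (C1). No point of $A+B_0$ dominates a point of $E$. This gives (C2), and also shows that every point dominated by a point of $A$ is free.

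If $e+b\notin E$, then $e+b$ is dominated by some $a+b'\in A+B$, so $e+b-b'$ is free. This is (C3′).

Now suppose that $A\subseteq\mathbb Z^q$, and consider the points $x\geqq e+b$ of $A+B$. If there are finitely many, one of them is efficient and hence belongs to $E$. Otherwise, for some $b'$ and $i$, those lying in $A+b'$ have unbounded $i$-th coordinates. Every point of $e+b-b'+\mathbb N\delta^i$ is then dominated by a point of $A$. This proves (C3).

For the converses, let $V$ be the union of the free rays supplied by (C3), or of the segments $\{u+\theta\mathbf 1:0\le\theta<1\}$ from the free points $u$ supplied by (C3′). By integrality, these segments consist of free points. Put $A=E\cup V$.

Neither $V$ nor $V+B$ has an efficient point, and neither contains a point dominating a point of $E$. With (C1) and (C2), this yields $\mathscr E(A)=E\subseteq\mathscr E(A+B)\subseteq E+B$. A point of $E+B$ outside $E$ is either dominated by a point of $E$ or lies in $V+B$. In both cases it is inefficient in $A+B$. ∎

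**Example 1.** Let $B=\{(1,-1),(-1,1)\}$ and $E=\{(0,0),(1,-1)\}$. The points $(3,-3)$ and $(-2,2)$ are free, and

$$A=E\cup\{(3+\theta,-3+\theta),\ (-2+\theta,2+\theta):0\le\theta<1\}$$

is a solution. Translates of the two segments render the unwanted sums $(2,-2)$ and $(-1,1)$ inefficient.

A segment can be traded for a ray in an additional coordinate. This accounts for the shift between the rows of Table 1.

**Lemma 2.** *Let $r\ge1$ and $B'=B\times\{0\}\subseteq\mathbb Z^{q+r}$. The following are equivalent: (i) $B$ is solvable over $\mathbb R^q$; (ii) $B'$ is solvable over $\mathbb Z^{q+r}$; (iii) $B'$ is solvable over $\mathbb R^{q+r}$.*

*Proof.* We use Lemma 1. If a nonempty $E$ satisfies (C1), (C2) and (C3′) for $B$, then $E\times\{0\}$ is a front for $B'$, because each free point $u$ gives a free ray $(u,0)+\mathbb N\delta^{q+r}$. Thus (i) implies (ii), which plainly implies (iii). If $E'\ni0$ satisfies (C1), (C2) and (C3′) for $B'$, then $\{x:(x,0)\in E'\}$ satisfies them for $B$. Thus (iii) implies (i). ∎

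**Lemma 3.** *Over $\mathbb Z^q$ and over $\mathbb R^q$, the unsolvable sets $B$ are recursively enumerable.*

*Proof.* By Lemma 2 it suffices to treat $\mathbb Z^q$. Replacing $A$ by $A-\mathbb N^q$ changes neither side of (E), by the Yu–Ehrgott identity. We may therefore take $A$, and with it $A+B$, to be closed downward. A point $x$ is efficient in such a set precisely when the set contains $x$ and none of the points $x+\delta^i$.

Consequently, the requirement that $A$ be a downward closed solution with $0\in\mathscr E(A)$ is a computable list of Boolean conditions, each involving finitely many of the statements "$x\in A$". By compactness, the list is inconsistent if and only if some finite part of it is. ∎

**Lemma 4.** *(a) A supported set is solvable over $\mathbb Z^q$.*

*(b) Suppose that no sum of points of $B$, repetitions allowed, dominates $0$, and that some point of $B$ is not dominated by $0$. Then $B$ is supported.*

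*(c) If $B$ is solvable and not supported, then some sum of its points dominates $0$.*

*Proof.* (a) The set $A=\{x\in\mathbb Z^q:\lambda\cdot x\le0\}$ satisfies $A+B=A$ and $0\in\mathscr E(A)$.

(b) The convex cone generated by $B$ misses the convex hull of the unit vectors. Otherwise the two would share a rational point, and clearing denominators would produce a sum dominating $0$. Separation gives a positive $\lambda$ with $\max_B\lambda\cdot b\le0$. If $0\in B$, we are done. If not, some point of $B$ has a positive coordinate, so $\max_B\lambda'\cdot b>0$ for some positive $\lambda'$. The maximum then vanishes somewhere on the segment from $\lambda$ to $\lambda'$.

(c) By (C1), some $b\in B$ is a difference of two efficient points, so $0$ does not dominate it. Apply (b). ∎

**Remark 1.** When all points of $B$ are incomparable with $0$, hypothesis (P4) of Mifrani's Theorem 8 says that no sum of them is $\geqq0$. By Lemma 4, *every* such $B$ is solvable. A counterpart of that theorem for infinite $A$ must therefore concern sets that violate (P4), as the sets constructed below do.

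*Proof of Theorem 1.* See Section 5. ∎

*Proof of Theorem 2.* By Lemma 2 we need only consider $\mathbb Z^q$ with $q\le3$. If $B$ is supported, it is solvable. Otherwise, run through all pairs $(E_0,v)$ and test whether $E_0+\mathbb Zv$ is a front. Each test is a sentence of Presburger arithmetic and so is decidable. By Theorem 1 and Lemma 1, this search succeeds exactly when $B$ is solvable. Run the enumeration of Lemma 3 alongside it. ∎

We turn to the lower bounds. Property (C1) forces an efficient set to contain a walk, and (C2) forbids certain differences between its points. We first show that the steps and the forbidden differences can be prescribed separately, although both come from the single set $B$.

Let $S$ and $F$ be disjoint finite subsets of $\mathbb Z^2\setminus\{0\}$ with $F=-F$. An *$(S,F)$-set* is a nonempty $X\subseteq\mathbb Z^2$ such that

$$X\subseteq X+S\qquad\text{and}\qquad (X-X)\cap F=\emptyset .$$

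**Proposition 1.** *From $S$ and $F$ one can compute a stable set $B\subseteq\mathbb Z^3$ of $|S|+|F|+2$ points, all incomparable with $0$, with the following properties.*

*(a) Every $(S,F)$-set $X$ yields a solution over $\mathbb R^3$ with $|X|$ efficient points, which is bounded if $X$ is finite.*

*(b) Every solution $A$ over $\mathbb R^3$ yields an $(S,F)$-set $X$ with $|X|\le|\mathscr E(A)|$.*

*Proof.* Let $\iota(z)=2(z_1,z_2,-z_1-z_2)$ and $\kappa=(1,0)$. Put $F'=\{4f:f\in F\}\cup\{\kappa,-\kappa\}$ and

$$B=\{\iota(4s):s\in S\}\cup\{\iota(f)+\mathbf 1:f\in F'\}.$$

For $z\ne0$, some coordinate of $\iota(z)$ is at most $-2$. Hence

$$\iota(z)+t\mathbf 1\geqq\iota(z')\ \text{ and }\ t\le1\quad\Longrightarrow\quad z=z'. \tag{1}$$

Each point of $B_0$ has the form $\iota(z)+t\mathbf 1$ with $t\in\{0,1\}$, and we call $z$ its *base*. Distinct points have distinct bases, so $B_0$ is stable by (1). Also $0\notin B$.

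(a) Put $E=\{\iota(4x):x\in X\}$. Property (C1) is clear. If $e+b\geqq e'$ with $b\in B_0$, then by (1) the base of $b$ is $4(x'-x)$ for some $x,x'\in X$. This vector is not in $F'$, so $e+b=e'$. Thus (C2) holds.

To check (C3′), let $e\in E$ and let $b\in B$ have base $z$. Take $b'\in B$ with base $z'=-\kappa$ if $z=\kappa$, and with base $z'=\kappa$ otherwise. Suppose that $e+b-b'$ is not free, say $e+b-b'+b''\geqq e'$, where $b''\in B_0$ has base $z''$. By (1),

$$z-z'+z''\in4\mathbb Z^2 .$$

Every base other than $\pm\kappa$ lies in $4\mathbb Z^2$. If $z=\pm\kappa$, then $z-z'=\pm2\kappa$, and the displayed relation is impossible. Otherwise it forces $z''=\kappa$, so $b''=b'$ and $e+b\geqq e'$. As we have just seen, this means $e+b\in E$. Lemma 1(b) now applies.

(b) Suppose that $0\in\mathscr E(A)$, and put $E=\mathscr E(A)\cap\mathbb Z^3$ and $X=\{x\in\mathbb Z^2:\iota(4x)\in E\}$. No $e,e'\in E$ satisfy $e=e'+\iota(f)+\mathbf 1$ with $f\in F'$, for then $e+\iota(-f)+\mathbf 1\succ e'$, against (C2). Therefore (C1) gives $X\subseteq X+S$. If $x'-x=f\in F$ with $x,x'\in X$, then $\iota(4x)+\iota(4f)+\mathbf 1\succ\iota(4x')$, again against (C2). ∎

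The points of an $(S,F)$-set bear no labels, so our next step is to store labels in their relative positions. A *path system* consists of

- a finite nonempty set $T$ of *types*;
- a direction $d(t)\in\{\pm(1,0),\pm(0,1)\}$ for each type $t$;
- a finite set $\Gamma\subseteq T\times T\times\mathbb Z^2$ of *conflicts*, none of the form $(t,t,0)$.

A sequence of types $t_0,t_1,\dots$ occupies the positions $z_0=0$, $z_{j+1}=z_j+d(t_j)$. It is *legal* if $(t_j,t_l,z_j-z_l)\notin\Gamma$ for all $j$ and $l$.

**Proposition 2.** *From a path system one can compute $S$ and $F$ as above, with $|S|+|F|$ bounded in terms of $|T|$ and $|\Gamma|$ alone, with the following properties.*

*(a) An infinite legal sequence yields an $(S,F)$-set, which is finite if the sequence occupies finitely many positions.*

*(b) An $(S,F)$-set $X$ yields an infinite legal sequence occupying at most $|X|$ positions.*

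*Proof.* Identify $T$ with $\{n+1,\dots,2n\}$ and put $N=20n$. Let $S$ consist of the vectors

$$\alpha_t=(t,0),\qquad\beta_t=(-t,t),\qquad\gamma_t=Nd(t)-(0,t)\qquad(t\in T).$$

Put $O=\{0\}\cup\{(t,0),(0,t):t\in T\}$ and $\Delta=N\mathbb Z^2+O-O$. Let $F_0$ consist of those sums of two or three members of $S$, repetitions allowed, that lie outside $\Delta$, together with their negatives. Put

$$F_1=\{\pm(Nz+(t,-t')):(t,t',z)\in\Gamma\},\qquad F=F_0\cup F_1 .$$

The vectors of $O-O$ have norm at most $2n$, and those with two nonzero coordinates have the form $\pm(t,-t')$. A vector of norm at most $6n$ is in $\Delta$ only if it is in $O-O$. The set $S\cup\{0\}$ lies in $\Delta$, so it misses $F_0$. It could meet $F_1$ only in some $\beta_t$, which would require $(t,t,0)\in\Gamma$. Hence $S$ and $F$ are admissible.

(a) Let $Y$ consist of the points

$$Nz_j,\qquad Nz_j+(t_j,0),\qquad Nz_j+(0,t_j)\qquad(j\ge0). \tag{2}$$

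Each is followed by another at a step in $S$, so $X=-Y$ satisfies $X\subseteq X+S$. The differences of $Y$ lie in $\Delta$ and so avoid $F_0$. Those congruent modulo $N$ to a vector $(t,-t')$ have the form $N(z_j-z_l)+(t_j,-t_l)$. Legality and symmetry therefore show that the differences avoid $F_1$.

(b) The set $-X$ contains an infinite walk $y_0,y_1,\dots$ with steps in $S$. Any two or three consecutive steps have their sum in $\Delta$. We compute these sums modulo $N$.

Two consecutive steps cannot be of the same kind ($\alpha$, $\beta$ or $\gamma$), because $t+t'>2n$. Next,

$$\alpha_t+\beta_{t'}=(t-t',t'),\qquad\beta_t+\gamma_{t'}\equiv(-t,t-t'),$$

and $|t-t'|<n$. A step of kind $\beta$ thus has the same subscript as its neighbours. It follows that the successions $\alpha\beta\alpha$, $\beta\alpha\beta$, $\beta\gamma\beta$, $\gamma\beta\gamma$, $\alpha\gamma\alpha$, $\gamma\alpha\gamma$ would have the respective sums

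$$(t,t),\quad(-t,2t),\quad(-2t,t),\quad(-t,-t),\quad(t+t'',-t'),\quad(t',-t-t'').$$

None of these is in $O-O$. The kinds therefore repeat with period three, in the order $\alpha\beta\gamma$ or in the opposite order. In the second case, $-y_r,\dots,-y_0$ is a walk in $X$ with the same steps in reverse order, for every $r$.

Thus $X$ or $-X$ contains arbitrarily long walks with steps $\alpha_{t_0},\beta_{t_0},\gamma_{t_0},\dots,\alpha_{t_r},\beta_{t_r},\gamma_{t_r}$. Up to translation, such a walk visits the points (2) for $j\le r$. Its differences avoid $F_1$, so $t_0,\dots,t_r$ is legal, and it occupies at most $|X|$ positions. König's lemma supplies an infinite sequence with the same two properties. ∎

Three known results complete the preparation. A *Wang tile* is a unit square with coloured edges, and two adjacent tiles *match* if they give their common edge the same colour.

**Theorem 5** (Kari, 1994; see also Kari, 2005, and Meyerovitch, 2007, Section 4). *There exist a finite alphabet $H$, a direction $d(a)\in\{\pm(1,0),\pm(0,1)\}$ for each $a\in H$, a finite set $U\subseteq\mathbb Z^2$ containing $0$, and a set of patterns $Q\subseteq H^U$ with the following property. For $h:\mathbb Z^2\to H$, call an infinite sequence satisfying $z_{j+1}=z_j+d(h(z_j))$ a valid path if the pattern $u\mapsto h(z_j+u)$ is in $Q$ for every $j$. Then some $h$ has a valid path, and every valid path of every $h$ covers arbitrarily large squares.*

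**Theorem 6** (Durand et al., 2010, Theorem 1; Aubrun and Sablik, 2013). *Let $\Omega\subseteq\{0,1\}^{\mathbb Z}$ consist of the sequences avoiding a recursively enumerable set of words. There are a finite set $\Sigma$ of Wang tiles and a map $\chi:\Sigma\to\{0,1\}$ such that the images under $\chi$ of the tilings of the plane by $\Sigma$ are exactly the arrays $(i,j)\mapsto\omega_i$ with $\omega\in\Omega$.*

**Theorem 7** (Ebbinghaus, 1982; Kari, 2002; see Aubrun and Bitar, 2023, Theorem 1). *It is undecidable whether a finite set of Wang tiles admits a loop, that is, a simple cycle of at least four cells of $\mathbb Z^2$ bearing tiles such that cyclically consecutive tiles match.*

*Proof of Theorem 3.* Define $\Omega$ by forbidding the words $10^r1^s0$ and $01^r0^s1$ for distinct positive $r$ and $s$, and the word $10^{2^k}1$ whenever the $k$-th Turing machine halts on empty input.

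Machine $k$ fails to halt if and only if some $\omega\in\Omega$ has $\omega_{i+2^k}\ne\omega_i$ for all $i$. Indeed, if it does not halt, we may alternate runs of $2^k$ zeros and $2^k$ ones. Conversely, such an $\omega$ is periodic and nonconstant, so its runs have a common length $r$. Then $2^k$ is an odd multiple of $r$, whence $r=2^k$ and the machine does not halt.

Take $\Sigma$ and $\chi$ from Theorem 6. For each $k$, define a path system with $T=Q\times\Sigma$ and $d(p,\tau)=d(p(0))$. Declare $((p,\tau),(p',\tau'),z)$ a conflict in each of the following cases:

1. the pattern $p$ placed at $z$ and the pattern $p'$ placed at $0$ disagree at a common cell;
2. $z=0$ and $\tau\neq\tau'$;
3. $z$ is adjacent to $0$, and $\tau$ placed at $z$ does not match $\tau'$ placed at $0$;
4. $z=(2^k,0)$ and $\chi(\tau)=\chi(\tau')$.

The set $T$ does not depend on $k$, and there are at most $|T|^2(|U|^2+6)$ conflicts.

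If machine $k$ does not halt, some tiling by $\Sigma$ gives different values of $\chi$ to any two cells differing by $(2^k,0)$. Reading this tiling and the patterns of $h$ along a valid path produces an infinite legal sequence.

Conversely, the patterns of an infinite legal sequence agree wherever they overlap. They therefore extend to some $h$, for which the positions form a valid path. This path covers arbitrarily large squares. By conflicts 2–4, each square is correctly tiled by $\Sigma$, with different values of $\chi$ at cells differing by $(2^k,0)$. Compactness gives such a tiling of the whole plane, so machine $k$ does not halt.

Propositions 2 and 1 now produce a set $B_k\subseteq\mathbb Z^3$ of the required form, with cardinality bounded independently of $k$, which is solvable over $\mathbb R^3$ exactly when machine $k$ does not halt. Lemma 2 transfers this to $\mathbb R^q$ and $\mathbb Z^q$ for $q\ge4$. Lemma 3 gives membership in $\Pi^0_1$. ∎

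**Remark 2.** It follows that Theorem 1 fails for $q=4$. In fact, some $B$ that is solvable over $\mathbb Z^4$ and not supported has no front definable in Presburger arithmetic. Otherwise the algorithm of Theorem 2, run through all Presburger formulas, would decide solvability over $\mathbb Z^4$.

*Proof of Theorem 4.* Given a nonempty set of Wang tiles, take as types the pairs $(\tau,d)$ of a tile and a direction. Declare $((\tau,d),(\tau',d'),z)$ a conflict in each of the following cases:

1. $z=0$ and the two types differ;
2. $z=d'$ and $d=-d'$;
3. $z=d'$, and $\tau$ placed at $z$ does not match $\tau'$ placed at $0$.

Going around a loop forever gives a legal sequence with finitely many positions. Conversely, in an infinite legal sequence occupying $r<\infty$ positions, the first repetition of a position closes a loop of at most $r$ cells.

Compute $B$ by Propositions 2 and 1, and let $L$ be the largest norm of its points. If there is a loop, $B$ satisfies (a). Were the theorem false for $\varphi$, this $B$ would then have a solution with at most $\varphi(L)$ efficient points. Parts (b) of the two propositions would give a loop of at most $\varphi(L)$ cells. A finite search would thus decide whether a loop exists, contradicting Theorem 7. ∎

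## 4 Summary and discussion

For the product order and a finite integer summand $B$, the results above settle when an algorithm can tell whether (E) has a solution. In low dimension, a solvable set has either a half-space solution or a solution whose efficient set is finite or periodic. One dimension higher, a bounded number of points in $B$ suffices to encode the halting problem.

Compact sets behave very differently. If $A$ is a compact solution, each positive linear functional has the same maximum on $A$ as on $A+B$. Its maximum on $B$ is therefore zero, which forces $\mathscr E(B)=\{0\}$. For the product order, the conclusions of Mifrani's Theorems 7–10 thus extend to compact $A$. Neither half of compactness suffices alone: the solutions in Theorem 4(a) are bounded, and those over $\mathbb Z^4$ in Theorem 3 are closed.

Our constructions use alternatives that are dominated, but not by any efficient alternative. The lower bounds make no claim about classes of sets in which such points are excluded.

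Two quantitative questions remain open. We have not tried to minimize $m$ in Theorem 3, and our proof of Theorem 2 gives no explicit bound on the running time.

## 5 Appendix: Proof of Theorem 1

Throughout the appendix, $B$ is solvable over $\mathbb Z^q$ and not supported. By Lemma 1, our task is to find a front of the form $E_0+\mathbb Zv$.

### 5.1 Exposed points and limits

A point $e\in E$ is *$(i,C)$-exposed* if no $e'\in E$ has $e'_j\le e_j-C$ for all $j\ne i$. This is so whenever there is a free ray in direction $i$ from a point $u\geqq e-C\mathbf 1$. The set $E$ is *$i$-thin* if, for a single constant $C$, all its points are $(i,C)$-exposed.

**Lemma 5.** *There is a constant $C$ such that each point of a front is $(i,C)$-exposed for some $i$.*

*Proof.* By Lemma 4(c), there are $b^1,\dots,b^k\in B$ whose sum dominates $0$. Given $e\in E$, let $j\in\{0,\dots,k\}$ be the largest index such that $e+b^1+\dots+b^j\leqq g$ for some $g\in E$. Stability gives $j<k$. By maximality, $g+b^{j+1}$ lies below no point of $E$. So (C3) supplies a free ray from a point $g+b^{j+1}-b'\geqq e-(k+1)L\mathbf 1$. ∎

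For $q=1$, a front is a single point. For $q=2$, the $(1,C)$-exposed points have distinct second coordinates that differ by less than $C$, and similarly for the $(2,C)$-exposed points. Every front is then finite. From now on $q=3$.

Suppose the points of a nonempty $E\subseteq\mathbb Z^3$ are coloured with finitely many colours. A coloured set $E^*$ is a *limit* of $E$ if there are $e^n\in E$ such that, on each bounded region, $E-e^n$ eventually agrees with $E^*$, colours included. Diagonal arguments show that every sequence in $E$ has a subsequence defining a limit, and that a limit of a limit is a limit.

Thinness passes to limits with the same constant. A limit of a front is also a front. To see this, take a downward closed solution $A$ with efficient set $E$, and pass to a subsequence along which $A-e^n$ converges. The local conditions in the proof of Lemma 3 persist in the limit, whose efficient set is $E^*$.

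Call a colour *dense* if every point of $E$ is within a fixed distance of a point of that colour. If a dense colour consists of $(i,C)$-exposed points, then $E$ is $i$-thin.

**Lemma 6.** *Every such coloured set has a limit in which each colour that occurs is dense.*

*Proof.* Take a limit with as few colours as possible. If one of them were not dense, a further limit along points ever farther from that colour would omit it. ∎

### 5.2 A front arranged along a staircase

Put $\sigma(x)=x_1-x_2$. We call $E$ a *staircase* if it is $3$-thin and, for every $M$, there is a $K$ such that all $e,e'\in E$ satisfy

$$\sigma(e'-e)\ge K\quad\Longrightarrow\quad e'_1-e_1>M\ \text{ and }\ e_2-e'_2>M. \tag{3}$$

Limits of a staircase are staircases with the same constants. If $C$ is a constant of $3$-thinness, every $x\in E-E$ has $\min(x_1,x_2)<C$ and $\max(x_1,x_2)>-C$. Hence

$$|x_1|,\ |x_2|<C+|\sigma(x)|. \tag{4}$$

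**Lemma 7.** *After a permutation of the coordinates, $B$ has a front that is a staircase.*

*Proof.* Colour each point of a front by an index $i$ given by Lemma 5. Exposure passes to limits, so Lemma 6 yields a front $E$ that is $i$-thin for some $i$. Say it is $3$-thin, with constant $C$.

We next arrange that the planes $x_1=\text{const}$ and $x_2=\text{const}$ contain boundedly many points of $E$. Suppose this fails, say for the first family. Points in one such plane have distinct second coordinates, by stability. So for each $n$ some plane contains points $g,e^n,g'$ of $E$ with $g_2+n\le e^n_2\le g'_2-n$. Comparison with $g$ and $g'$ shows that each $e\in E$ with $|e_2-e^n_2|\le n-C$ has $|e_1-e^n_1|<C$. A limit along the $e^n$ is therefore a front contained in the slab $|x_1|<C$.

Colour this front by the first coordinate and apply Lemma 6. We obtain a front lying in at most $2C$ parallel planes, all of whose points are within some distance $R$ of its points in one plane. The latter points form a stable set in the coordinates $x_2,x_3$, so the front is $1$-thin with constant $2R+1$. By stability, each plane $x_2=\text{const}$ or $x_3=\text{const}$ contains at most $2C$ of its points. Exchanging the first and third coordinates achieves our aim.

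We thus have a $3$-thin front $E$, with a constant we again call $C$, that has at most $w$ points in each plane $x_1=\text{const}$ or $x_2=\text{const}$. Relabel the values taken by the first coordinate, preserving their order, so that each gap $\ell$ between consecutive values becomes $\min(\ell,3L+1)$. Do the same for the second coordinate.

Conditions (C1)–(C3) only compare differences $e_j-e'_j$ with integers of absolute value at most $3L$, and these comparisons are unchanged. So $E$ remains a front. Differences keep their signs and do not grow, so $C$ and $w$ remain valid.

Now let $\sigma(e'-e)\ge K$. By symmetry we may assume that $e'_1-e_1\ge K/2$. At least $(K/2-2C)/(3L+1)-1$ points $g\in E$ satisfy $e_1+C\le g_1\le e'_1-C$. By thinness, all of them satisfy $e'_2-C<g_2<e_2+C$. Each value of $g_2$ occurs at most $w$ times, so $e_2-e'_2$ exceeds any given $M$ once $K$ is large enough. ∎

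### 5.3 Recording the rays

In a staircase, whether a ray in direction $3$ is free depends only on points with nearby values of $\sigma$. This is not so in directions $1$ and $2$, and we must keep track of those rays.

A *marked front* is a nonempty set $E$ satisfying (C1) and (C2), with a colour $\rho(e)\subseteq(B-B)\times\{1,2\}$ for each $e\in E$, subject to two conditions.

- **(M1)** If $(s,i)\in\rho(e)$, the ray $e+s+\mathbb N\delta^i$ is free.
- **(M2)** For all $e\in E$ and $b\in B$, one of the following holds: $e+b\leqq g$ for some $g\in E$; $(b-b',i)\in\rho(e)$ for some $b'\in B$ and some $i$; or $e+b-b'+\mathbb N\delta^3$ is free for some $b'\in B$.

Every marked front is a front. Every front can be marked, by recording all the free rays in question.

**Lemma 8.** *If a marked front is a staircase, its limits are marked fronts.*

*Proof.* Let translates $E^n$ converge to $E^*$. Properties (C1), (C2) and (M1) pass directly to the limit. For (M2), fix $e\in E^*$ and $b\in B$. Along a subsequence, the same alternative holds in every $E^n$, with the same $b'$ and $i$ where these occur. The second and third alternatives pass to the limit.

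In the first alternative, $e+b\leqq g^n\in E^n$. By (3) with $M=L$, the numbers $\sigma(g^n-e)$ are bounded. By (4), so are $g^n_1$ and $g^n_2$. Along a further subsequence, either $g^n$ is constant, and we are done, or $g^n_3\to\infty$.

In the latter case, (C1) lets us assume that $g^n-b'\in E^n$ for a fixed $b'\in B$. Each point of $e+b-b'+\mathbb N\delta^3$ is dominated by $g^n-b'$ for large $n$. By (C2) it is free for these $E^n$, and hence for $E^*$. ∎

### 5.4 Construction of a periodic front

Mark the front of Lemma 7 and apply Lemmas 6 and 8. We obtain a marked staircase front $E$ whose colours are all dense. Let $I\subseteq\{1,2\}$ be the set of directions occurring in its marks. A point with a mark in direction $i$ is $(i,2L)$-exposed, so $E$ is $i$-thin for each $i\in I$.

Fix $C\ge3L$ that serves as a thinness constant for every $i\in I\cup\{3\}$, and a positive integer $K$ for which (3) holds with $M=C$. These constants remain valid in all further limits, and no new directions appear in the marks.

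**A recurring window.** The *window* at $c\in E$ is the coloured set

$$W(c)=\{e-c:\ e\in E,\ |\sigma(e-c)|\le2K\}.$$

By (4) and stability, windows have bounded cardinality. Replace $E$ by a limit for which the largest cardinality $w$ of a window is as small as possible. If this $E$ is finite, the theorem is proved.

Otherwise, take a limit $E^*$ along distinct points $e^n\in E$. By minimality, $E^*$ has a window with at least $w$ points, say at $c$. For large $n$, the window $W(c+e^n)$ of $E$ contains that window, and so equals it. Hence some infinite set $Z\subseteq E$ consists of points with the same window.

For $c\in Z$, put

$$\mu_1(c)=\inf\{e_3-c_3:e\in E,\ \sigma(e-c)\ge0\},\qquad\mu_2(c)=\inf\{e_3-c_3:e\in E,\ \sigma(e-c)\le0\}.$$

Both are at most $0$. Suppose that $1\in I$. If $\sigma(e-c)\ge K$, then $c_2-e_2>C$, and $1$-thinness gives $e_3-c_3>-C$. The other points in the first infimum belong to the common window. Thus $\mu_1$ takes finitely many values on $Z$, all of them finite. The same holds for $\mu_2$ if $2\in I$.

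Since windows are finite, $\sigma$ takes each value finitely often on $E$. We can therefore choose two points of $Z$ whose values of $\sigma$ differ by more than $4K$, and at which $\mu_i$ agrees for each $i\in I$. After a translation these points are $0$ and $v$, with $p=\sigma(v)>4K$. Define

$$E^\circ=\{e\in E:0\le\sigma(e)<p\}+\mathbb Zv,$$

with the colours extended periodically. By (4) and stability, the first summand is finite. Because $W(0)=W(v)$,

$$E^\circ\text{ and }E\text{ agree, colours included, on }\{x:-2K\le\sigma(x)\le p+2K\}. \tag{5}$$

It remains to show that $E^\circ$ is a marked front.

**Property (3) holds in $E^\circ$ with $M=C$ and the same $K$.** Let $f,f'\in E^\circ$ with $\sigma(f'-f)\ge K$, and argue by induction on $\sigma(f'-f)$. Translate by a multiple of $v$ so that $-2K\le\sigma(f)<p-2K$. If $\sigma(f')\le p+2K$, both points are in $E$ by (5). Otherwise, apply the induction hypothesis to the pairs $(f,v)$ and $(v,f')$ and add the inequalities.

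Consequently, within $E$ and within $E^\circ$,

$$f'_1\le f_1+3L\ \text{ and }\ f'_2\le f_2+3L\quad\Longrightarrow\quad|\sigma(f'-f)|<K. \tag{6}$$

**Properties (C1), (C2) and (M2).** By periodicity it suffices to check these at a point $e$ with $0\le\sigma(e)<p$. By (6), each of the following points $g$ satisfies $|\sigma(g-e)|<K$:

- a point of $E$ with $e\in g+B$, or with $g\geqq e+b$ for some $b\in B$;
- a point of $E^\circ$ dominated by $e+b$ for some $b\in B_0$;
- a point of $E^\circ$ that prevents a ray $e+b-b'+\mathbb N\delta^3$ from being free.

By (5), every such point belongs to both sets. The three properties are therefore inherited from $E$.

**Property (M1).** Let $f\in E^\circ$ and $(s,1)\in\rho(f)$, so that $1\in I$. Translate by a multiple of $v$ so that $-K\le\sigma(f)<p-K$. By (5), the ray $f+s+\mathbb N\delta^1$ is free for $E$. Suppose it is not free for $E^\circ$. Then there are $f'\in E^\circ\setminus E$ and $b\in B_0$ with

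$$f'_j\le f_j+s_j+b_j\qquad(j=2,3). \tag{7}$$

Since $f'_2\le f_2+3L$, property (3) gives $\sigma(f')>\sigma(f)-K\ge-2K$. As $f'\notin E$, (5) forces $\sigma(f')>p+2K$. Hence $f'=e+kv$ with $k\ge1$, $e\in E$ and $\sigma(e)\ge0$.

Put $\mu=\mu_1(0)=\mu_1(v)$. The least third coordinate among the points of $E$ with $\sigma\ge0$ is $\mu$. Among those with $\sigma\ge p$ it is $\mu+v_3$, attained at some point $g$. The second set is contained in the first, so $v_3\ge0$, and

$$g_3=\mu+v_3\le e_3+kv_3=f'_3 .$$

Moreover $\sigma(g-f)>K$, so $g_2<f_2-C\le f_2+s_2+b_2$. Thus $g\in E$ satisfies (7) in place of $f'$, which contradicts the freeness of the ray for $E$.

Marks $(s,2)$ are handled by the same argument with $\mu_2$, after exchanging the first two coordinates and the roles of $0$ and $v$. Hence $E^\circ$ is a front, and Theorem 1 follows. ∎
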